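# The Hirsch bound for half-integral polytopes in standard form and in packing form

Claude

*Autonomous unpublished manuscript*

**Abstract** A polytope is *half-integral* if its vertices lie in $\{0,\frac12,1\}^n$. We prove that the Hirsch bound holds for every half-integral polytope in standard form $\{x\ge 0: Ax=b\}$ and for every half-integral packing polytope. In both cases the diameter is also at most half the number of facets. For the standard form this determines the largest diameter exactly, given the dimension and an upper bound on the number of facets. For arbitrary half-integral polytopes we do not settle the Hirsch Conjecture. We prove that its bound holds between any vertex and any integer vertex, and that it holds for all pairs of vertices up to a factor $6/5$.

**Keywords** Polytope · Diameter · Hirsch Conjecture · Half-integrality

**Mathematics Subject Classification** 52B05 · 52B20 · 90C05 · 90C57

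## 1 Introduction

The *distance* between two vertices of a polytope is the least number of edges in a path joining them, and the *diameter* is the largest such distance. The Hirsch Conjecture asserted that a $d$-dimensional polyhedron with $f$ facets has diameter at most $f-d$. It was first posed for linear programs in standard form, where the bound is the number of equations [4]. It is false for unbounded polyhedra [9] and for polytopes [14]. It is true for $(0,1)$-polytopes, by a theorem of Naddef [12], and for network flow polytopes [3].

In combinatorial optimization the simplex method is usually applied to a relaxation of a $(0,1)$-polytope, and several basic relaxations are half-integral. Their diameters have been studied one family at a time. Michini and Sassano [11] used a graphic description of the bases to show that the fractional stable set polytope has diameter at most the number of nodes, and they deduced the Hirsch bound for it. Sanità [13] determined the diameter of the fractional matching polytope. Del Pia and Xu [6] bounded that of the standard relaxation of the Boolean quadric polytope. This raises the question of whether the Hirsch bound in [11] is due to the graph, or simply to half-integrality.

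The known general results do not answer this question. Kleinschmidt and Onn [10] proved that a lattice polytope in $[0,k]^d$ has diameter at most $kd$. See [7] for an improvement and [1,2,8] for monotone paths. For half-integral polytopes, Del Pia and Michini [5] obtained the tight bound $\lfloor 3d/2\rfloor$. This yields the Hirsch bound when $f\ge 5d/2$, and $\frac32(f-d)$ in general. Naddef's proof does not extend, because it rests on the diameter being at most $d$, which already fails for a half-integral hexagon.

Our main result is that the diameter is at most
$$\min\{f-d,\ \lfloor f/2\rfloor\}$$
for every half-integral polytope of one of the following kinds:

- polytopes in standard form, where half-integrality refers to all variables, slacks included;
- packing polytopes, with no condition on the slacks;
- polytopes defined by a totally unimodular matrix and a right-hand side in $\frac12\mathbb Z^m$.

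In the first two cases the matrix is not required to have any combinatorial structure. The three relaxations above belong to the first class once slacks are added. Thus the Hirsch bound of [11] is a special case, although the bound in terms of the number of nodes is not. All three classes are covered by one condition on the linear system, which we call *tameness*.

For an arbitrary half-integral polytope we prove the same bound on the distance between two vertices when one of them is integer. We also bound the diameter by $\frac65(f-d)$ and by $\frac25(f+d)$. Whether the factor $\frac65$ can be removed in general remains open.

We borrow three ideas. The first is to walk along an integer-valued function [10,12]. The second is to bring two vertices to a common face through a coordinate that has its middle value [5]. The third is to count facets in the smallest face containing both vertices [9,12].

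The new ingredient is a potential on faces that counts inequalities. We show that it bounds twice the distance from a fixed vertex, and that equality holds for at most one vertex of the face. Uniqueness is what makes the induction work. If there are two ways to step into a face, one of them beats the bound. If there is only one, some inequality can be discarded.

We write $\operatorname{dist}(u,v)$ for the distance in a polytope $P$, and $\operatorname{dist}(u,Y)$ for the distance from $u$ to the nearest vertex of a face $Y$. Faces are nonempty, and $P$ is a face of itself. If $X$ is a face and $s$ is an affine function that is nonnegative on $P$, we set $X[s]=\{x\in X:s(x)=0\}$. We say that $s$ *misses* $X$ if $X[s]=\emptyset$. Unit vectors are denoted by $e_j$, and $\mathbf 1_S=\sum_{j\in S}e_j$.

Section 2 introduces tame systems. In Sect. 3 we define the potential and prove the uniqueness property. Section 4 deals with the one configuration that the basic moves of Sect. 3 cannot handle. The diameter bounds are derived in Sect. 5.

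## 2 Half-integral polytopes and tame systems

Throughout, $P\subseteq\mathbb R^n$ is a half-integral polytope of dimension $d$. We use the following standard facts about a face $X$ of $P$ [15].

**(F1)** If a vertex of $X$ does not minimize an affine function over $X$, then it has a neighbor in $X$ with a smaller value.

**(F2)** A face $Y$ of codimension $c\ge1$ in $X$ is the intersection of the facets of $X$ containing it. There are at least $c$ of them, and exactly two if $c=2$. Every facet of $Y$ is the intersection of $Y$ with a facet of $X$.

**Definition 1** A *gauge* is an affine function whose values at the vertices of $P$ lie in $\{0,1,2\}$.

Each function $2x_j$ is a gauge. If $g$ is a gauge, then so is $2-g$.

**Definition 2** Let $P$ be described by some equations and by inequalities $s_1\ge0,\dots,s_f\ge0$. An inequality is *narrow* if a positive multiple of $s_i$ is a gauge. The system is *tame* if every nonempty set $\{x\in P:x_j=a\}$ with $a\in\{0,1\}$ is obtained by setting some inequalities to equality, at most one of which is not narrow.

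Any system that contains all the bounds $0\le x_j\le 1$ is tame. To obtain the Hirsch bound, however, we need tame systems without redundant inequalities.

**Lemma 1** *In each of the following cases, the half-integral polytope $P$ has a tame system with exactly one inequality for each facet:*

(i) *$P=\{x\ge0:Ax=b\}$;*

(ii) *$P=\{x\ge0:Ax\le b\}$ with $A\ge0$;*

(iii) *$P=\{x:Ax\le b\}$ with $A$ totally unimodular and $2b$ integer.*

*Proof* In each case we delete redundant inequalities one at a time and regard implicit equalities as equations. This leaves one inequality per facet.

(i) All remaining inequalities are narrow, and every face is obtained by setting some of them to equality.

(ii) Discard the coordinates that vanish on $P$. Then $P$ is full-dimensional, and the narrow inequalities $x_k\ge0$ define facets. Suppose that $C=\{x\in P:x_j=1\}$ is nonempty, and let $K$ index the coordinates that vanish on $C$. Since $A\ge0$, the face $C$ contains $e_j$. It also contains $e_j+\varepsilon e_k$ for all $k\notin K\cup\{j\}$ and small $\varepsilon>0$. Hence $C$ is a facet of $\{x\in P:x_K=0\}$, and one further inequality cuts it out.

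(iii) The remaining matrix is totally unimodular. Let $g$ be $2x_j$ or $2-2x_j$, with $P[g]\neq\emptyset$. An integer optimal dual solution gives
$$g=\sum_i\lambda_i\cdot 2(b_i-A_ix),\qquad \lambda_i\in\mathbb Z_+.$$
Each function $2(b_i-A_ix)$ is a nonnegative integer at every vertex. Thus the rows with $\lambda_i>0$ are narrow, and they cut out $P[g]$. □

## 3 A potential function for faces

In this section and the next we fix a vertex $u$ of $P$. Paths will be built from the other end, inside smaller and smaller faces that need not contain $u$. The steps needed to bring $u$ into these faces are postponed, and the following notion records their number.

**Definition 3** A face of $X$ is *free* in $X$ if it equals $X\cap\Phi$ for some face $\Phi$ of $P$ containing $u$. The *price* $\pi(X)$ is the least integer such that
$$\operatorname{dist}\big(u,Z[g_1+\dots+g_r]\big)\le\pi(X)+g_1(u)+\dots+g_r(u)$$
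for every free face $Z$ of $X$ and all gauges $g_1,\dots,g_r$, $r\ge0$, with $Z[g_1+\dots+g_r]\ne\emptyset$.

The face $X$ is free in itself, and a nonempty intersection of free faces is free. If $g$ is a gauge with $g(u)=0$, then $X[g]$ is empty or free.

**Lemma 2** *We have $\pi(P)=0$. A face $Y$ of $X$ satisfies $\pi(Y)\le\pi(X)+t$ in each of the following cases:*

(i) *$Y$ is free in $X$, and $t=0$;*

(ii) *$Y=X[g]$ for a gauge $g$, and $t=g(u)$;*

(iii) *some gauge takes exactly two values at the vertices of $X$, $Y$ is the face where it takes one of them, and $t=1$.*

*Proof* A free face $Z$ of $P$ contains $u$, and $g_1+\dots+g_r$ is integer at the vertices. By (F1) it can be decreased to zero within $Z$ in at most $g_1(u)+\dots+g_r(u)$ steps. Hence $\pi(P)=0$.

Cases (i) and (ii) follow from the definition. For (iii), let $\Phi\ni u$ and suppose that $Y'=(X\cap\Phi)[g_1+\dots+g_r]$ meets $Y$. By (F1), every vertex of $Y'$ is within one step of $Y\cap Y'$. Therefore $\operatorname{dist}(u,Y\cap Y')\le\operatorname{dist}(u,Y')+1$. □

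**Definition 4** A *state* $(X,N)$ consists of a face $X$ of $P$ and a finite set $N$ of affine functions, nonnegative on $P$, such that:

**(A1)** every facet of $X$ is free or equals $X[s]$ for some $s\in N$;

**(A2)** any two distinct vertices of $X$ receive different values from some admissible gauge.

Here a gauge $g$ is *admissible* in two cases. The first is $g(u)=1$. The second is that $g(u)=2$ and $X[g]$ is either empty or of the form $Z[s_1+\dots+s_r]$, where $Z$ is free in $X$ and $s_1,\dots,s_r$ are distinct members of $N$, at most one of which is not a gauge.

A member $s$ of $N$ is *needless* on a face $Y$ if $Y[s]$ is empty or free in $Y$. In particular, this is so if $s$ misses $Y$ or vanishes on all of $Y$.

**Lemma 3** *Let $(X,N)$ be a state and $Y$ a face of $X$. If $N'$ arises from $N$ by deleting some members that are needless on $Y$, then $(Y,N')$ is a state.*

*Proof* A free face of $X$ meets $Y$ in the empty set or in a free face of $Y$. With (F2), this shows that (A1) is inherited. Admissible gauges remain admissible: if $Y[g]\ne\emptyset$, the zero set of each deleted $s_i$ in its description is free in $Y$ and can be absorbed into $Z$. □

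**Definition 5** The *potential* of a state and the *margin* of a vertex $y$ of $X$ are
$$\psi(X,N)=2\pi(X)+\dim X+|N|,\qquad \delta(X,N,y)=\psi(X,N)-2\operatorname{dist}(u,y).$$
The state is *sound* if all margins are nonnegative and at most one of them is zero.

We will show that every state is sound, by induction on its *size* $\dim X+|N|$. If $X$ is a single vertex, soundness follows from Definition 3. Until the proof of Theorem 1 is complete, we work under the induction hypothesis.

**Assumption 3.1** All states of size less than $\sigma$ are sound, and all states under consideration have size at most $\sigma$.

A vertex of $X$ is *bare* if it lies in no proper free face of $X$. By (A1), every facet through a bare vertex is defined by a member of $N$.

**Remark 1** If $y$ is not bare, or if some member of $N$ is needless on $X$, then $\delta(X,N,y)\ge1$. Indeed, $y$ then belongs to a smaller state with smaller potential.

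The next two lemmas describe the basic moves. In the first we shrink the face around $y$. In the second we take one step from $y$.

**Lemma 4** *Let $y$ be a bare vertex of a state $(X,N)$. Let $Y\ni y$ be a face of codimension $c\ge1$ in $X$, with $\pi(Y)\le\pi(X)+t$. Obtain $N'$ by deleting all members that vanish identically on $Y$, together with $q\geq 0$ members that miss $Y$. Then*
$$\delta(X,N,y)\ \ge\ \delta(Y,N',y)+2c+q-2t\ \ge\ 2c+q-2t .$$

*Proof* By (F2), at least $c$ members vanish identically on $Y$. Hence $\psi(X,N)-\psi(Y,N')\ge 2c+q-2t$. The state $(Y,N')$ is sound by Assumption 3.1. □

**Lemma 5** *Let $y$ be a bare vertex of a state $(X,N)$, and let $g$ be a gauge with $g(y)=1$. Suppose that $Y=X[g]$ is nonempty, has codimension $c$ in $X$, and satisfies $\pi(Y)\le\pi(X)+t$. Suppose that $q$ members of $N$ are needless on $Y$, and that each of them is positive at $y$ or vanishes somewhere on $Y$. Then*
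$$\delta(X,N,y)\ge c+q-2t-1 .$$

*Proof* Delete the $q$ members to obtain a sound state $(Y,N')$. By (F1), $y$ has a neighbor in $Y$. Every such neighbor $y'$ satisfies
$$\delta(X,N,y)\ge\delta(Y,N',y')+c+q-2t-2 .$$
So it suffices to find one with $\delta(Y,N',y')\ge1$. If there are at least two neighbors in $Y$, soundness provides it.

Suppose that $y'$ is the only one. Some facet of $X$ contains $y$ but not $y'$, and it equals $X[s]$ with $s\in N$. By (F1) applied in this facet, $s$ misses $Y$. Since $s(y)=0$, the function $s$ still belongs to $N'$. Remark 1 gives $\delta(Y,N',y')\ge1$. □

**Lemma 6** *Let $y$ be a vertex of a state $(X,N)$, and let $g$ be a gauge with $g(u)=2$ and $g(y)=1$. If $X[s]\subseteq X[g]$ for some $s\in N$, then $\delta(X,N,y)\ge1$.*

*Proof* By Remark 1 we may assume that $y$ is bare and that $X[s]\neq\emptyset$. If $X[2-g]$ is nonempty, then it is free, $s$ misses it, and $s(y)>0$. Lemma 5 applies with $t=0$ and $q=1$. Otherwise $g$ takes exactly the values $0$ and $1$ at the vertices of $X$. Then Lemma 4 applies to the face where $g=1$, with $t=1$ and $q=1$. □

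We can now prove the uniqueness part of soundness.

**Lemma 7** *At most one vertex of a state $(X,N)$ has nonpositive margin.*

*Proof* Suppose that two vertices $y'\ne y''$ have nonpositive margin. By Remark 1 both are bare, and no member of $N$ is needless on $X$.

*Claim (1). Every gauge $h$ with $h(u)=1$ satisfies $h(y')=h(y'')$.*

Suppose not. After replacing $h$ by $2-h$ and exchanging the vertices if necessary, we have $h(y')=0<h(y'')$. Apply Lemma 4 to $y'$ and $X[h]$, with $t=1$. It shows that $X[h]$ is a facet and that no member of $N$ misses it. Write $X[h]=X[s]$ with $s\in N$.

Let $Y$ be the face of $X$ where $h$ is largest. Then $s$ misses $Y$, and $\pi(Y)\le\pi(X)+1$ by Lemma 2. If $y''\in Y$, Lemma 4 gives $y''$ a positive margin. Hence $h(y'')=1$ and $Y=X[2-h]$.

If $Y$ is free, apply Lemma 5 to $y''$ with $t=0$ and $q=1$. If it is not, then $Y$ lies in a facet $X[s']$ with $s'\in N$. Since $s'$ does not miss $X[h]$, this facet is not $Y$. Thus Lemma 5 applies with $c\ge2$, $t=1$ and the two members $s,s'$. In both cases $y''$ has positive margin, a contradiction. *End of Claim (1).*

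If a gauge $g$ with $g(u)=2$ is not constant on $X$, it cannot have value $2$ at a bare vertex. So if it distinguishes $y'$ from $y''$, its two values are $0$ and $1$.

It follows that no gauge $s\in N$ distinguishes the two vertices. Indeed, $s(u)=0$ would make $s$ needless, $s(u)=1$ is excluded by Claim (1), and $s(u)=2$ is excluded by Lemma 6.

By (A2), we may therefore assume that an admissible gauge $g$ satisfies $g(u)=2$, $g(y')=0$ and $g(y'')=1$. Write
$$R=X[g]=Z[s_1+\dots+s_r]$$
as in Definition 4. As $y'$ is bare, $Z=X$, and so $r\ge1$. Lemma 6 excludes $r=1$. Hence one of the $s_i$ is a gauge, which we call $p$. It vanishes at $y'$, and thus also at $y''$. Consequently $B=X[p]$ is a proper face of $X$ that strictly contains $R$.

Apply Lemma 4 to $B$, with $q=0$. If we could take $t\le c$, both vertices would have nonpositive margin in a smaller state. Therefore $B$ is a facet, $p(u)=2$, and $p$ takes all three values at the vertices of $X$.

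Next apply Lemma 4 to $y'$ and $R$. Since $R$ has codimension at least two, we find that its codimension is exactly two and that $g$ takes all three values. In particular, $Y=X[2-g]$ is a free face.

Let $X[s]$, with $s\in N$, be the second facet containing $R$. On $X$ we have
$$g=\alpha p+\beta s,\qquad \alpha,\beta>0,$$
because $g$ is nonnegative and vanishes exactly on $R$. In particular $s(y'')>0$. Since $p$ attains the value $2$, we have $\alpha\le1$. Now $Y[s]=\{x\in Y:\alpha p(x)=2\}$ is empty if $\alpha<1$, and equals $Y[2-p]$ if $\alpha=1$. In both cases $s$ is needless on $Y$. Lemma 5, with $t=0$ and $q=1$, gives $y''$ a positive margin, a contradiction. □

## 4 Adjacency of critical vertices

Lemmas 4 and 5 will give nonnegative margins except in one situation. There, the face is full-dimensional in a cube $[0,2]^J$, the vertex is the origin, and all the coordinates have value $2$ at $u$. A first step from the origin may then fail to reach a useful face. In this section we study the vertices at which such a step can arrive.

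**Definition 6** A state $(X,N)$ is *boxed* if $N$ contains gauges $p_j$, $j\in J$, with $p_j(u)=2$, that form an affine coordinate system on the affine hull of $X$. The other members of $N$ are called *walls*. A *token* of a vertex $y$ is an index $j$ with $p_j(y)=1$. It is *stuck* if $p_j\le1$ on $X$. A vertex is *critical* if it has a token and its margin is at most $1$.

We use the $p_j$ to identify $X$ with a full-dimensional polytope in $[0,2]^J$. A wall *involves* $j$ if its coefficient of $p_j$ is nonzero. We use the same name for a wall and for its zero set.

The $p_j$ are admissible, so they guarantee (A2) by themselves. By Lemma 6, a vertex with token $j$ has positive margin in every state that contains the vertex and the function $p_j$.

**Lemma 8** *Let $y$ be a critical vertex of a boxed state $(X,N)$, and let $i$ be a token of $y$.*

(i) *The vertex $y$ is bare. In particular, $y\in\{0,1\}^J$.*

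(ii) *The walls define pairwise distinct facets of $X$, none of which has the form $X[p_j]$.*

(iii) *If $i$ is stuck, then $\{x\in X:p_i(x)=1\}$ is a facet, and $e_i$ is the only critical vertex.*

(iv) *If $i$ is not stuck, then $Y=X[2-p_i]$ is a facet, and $(Y,N\setminus\{p_i\})$ is boxed with index set $J\setminus\{i\}$. In this state every neighbor of $y$ in $Y$ has margin at most $1$, and is either critical or the origin.*

*Proof* (i) If $y$ belonged to a proper free face $Z$, we would have $\delta(Z,N,y)\le0$, contrary to Lemma 6. Every nonempty set $X[2-p_j]$ is such a face.

(ii) Otherwise some wall could be deleted without violating (A1) or (A2). This would again contradict Lemma 6.

(iii) Apply Lemma 4 to the face $Z$ where $p_i=1$, with $t=1$ and with $p_i$ as the one member missing $Z$. It shows that $Z$ is a facet and that $y$ has margin $0$ in the resulting state. By Lemma 6, $y$ has no other token, so $y=e_i$. The facet $Z$ is defined by a wall $s$.

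Suppose that another critical vertex lies in $X[p_i]$. Apply Lemma 4 to this face, with $t=1$ and with $s$ as the one member missing it. That vertex gets nonpositive margin in a state that retains the gauge of its token, contrary to Lemma 6. Thus every critical vertex has token $i$, and so equals $e_i$.

(iv) Lemma 5, with $t=0$ and the member $p_i$, shows that $Y$ is a facet. The new state has potential at most $\psi(X,N)-2$, which bounds the margins. Finally, a vertex of $Y$ with $p_l=2$ for some $l\ne i$ has margin at least $2$, since we can pass to the free face $Y[2-p_l]$ and delete $p_l$. □

In case (iv) we call the neighbors of $y$ in $Y$ its *successors* for $i$, and we write them in the coordinates of $Y$. The face $Y$ will always carry the state given in (iv).

We will repeatedly use two observations. By (F1), a wall through $y$ that meets $Y$ contains a successor. By (i), near a critical vertex the face is described by the members of $N$ that vanish at that vertex.

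**Lemma 9** *Let $e_i$ be critical, with $i$ not stuck. Suppose that it has a successor $e_l$ whose token is stuck in $Y=X[2-p_i]$. Then every wall $H$ through $e_i$ that involves $i$ meets $Y$ in the facet where $p_l=1$.*

*Proof* By Lemma 8(iii), the only other possible successor is the origin of $Y$. It is not on $H$, because $H$ involves $i$. Hence $p_i-p_l$ increases along no edge of $H$ at $e_i$, and (F1) gives $p_i-p_l\le1$ on $H$. Thus $p_l=1$ on $H\cap Y$, which is a facet of $Y$ by Lemma 8(ii). □

A wall that is positive at the origin can be written as an inequality $h\le1$, where $h$ is a linear form in the coordinates $p_j$.

**Lemma 10** *Let $e_l$ and $e_k$ be distinct critical vertices. Suppose that exactly one wall $H$ through $e_l$ involves $l$, and that it has the form $h\le1$ with $h(e_k)<0$. Then $h(e_k)=-1$. Moreover, $2e_l+e_k$ is a critical vertex of $Y=X[2-p_l]$, and its token $k$ is not stuck in $Y$.*

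*Proof* By Lemma 8(iii), $l$ is not stuck in $X$. The plane spanned by $e_l$ and $e_k$ meets $X$ in a face. On this plane, every member of $N$ other than $H$ that vanishes at $e_l$ is a multiple of $p_k$. The multiple is nonnegative because $e_k\in X$. So near $e_l$ this face is described by $p_k\ge0$ and $h\le1$.

Hence there is an edge leaving $e_l$ in the direction $\rho e_l+e_k$, where $\rho=-h(e_k)>0$. It ends at a successor with $p_k=1/\rho$. By Lemma 8, this successor is critical and $\rho=1$.

If $k$ were stuck in $Y$, then by Lemma 9 the function $1-h$ would be a positive multiple of $1-p_k$ on $Y$. This contradicts $h(e_k)<0$. □

The model for the next definition is the pair of slanted sides of the hexagon $\{p\in[0,2]^2:|p_1-p_2|\le1\}$.

**Definition 7** Two walls $H$ and $H'$, of the forms $h\le1$ and $h'\le1$, are *opposed* if:

**(O1)** each of them contains a critical vertex that is a unit vector;

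**(O2)** for every point $x=2\cdot\mathbf 1_S+e_j$ of $X$ with $j\notin S$ and $h(\mathbf 1_S)=h'(\mathbf 1_S)=0$, we have $h'(e_j)<0$ if $x\in H$, and $h(e_j)<0$ if $x\in H'$.

**Lemma 11** *In a boxed state $(X,N)$:*

(i) *every critical vertex is a unit vector;*

(ii) *if $e_i$ is critical and $i$ is not stuck, exactly one wall through $e_i$ involves $i$;*

(iii) *no two walls are opposed.*

*Proof* We prove the three statements together, by induction on $\dim X$. They are vacuous in dimension zero.

(i) Suppose that a critical vertex $y$ has two tokens $i$ and $j$. By Lemma 8(iii), none of its tokens is stuck. By induction, each successor for each token is the origin or a unit vector.

The inequality $p_i+p_j\le2$ is not valid on $X$, since otherwise the facet $X[2-p_i]$ would lie in $X[p_j]$. So some neighbor $y_1$ of $y$ has $p_i+p_j\ge3$. Exchanging $i$ and $j$ if necessary, we may assume that $y_1$ is the critical vertex $e_j$ of $Y=X[2-p_i]$.

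Suppose that $y$ has a third token $k$. Every neighbor of $y$ satisfies $p_i+p_j+p_k\le3$, so this inequality is valid on $X$. Hence $p_j+p_k\le1$ on $Y$. Then $j$ is stuck in $Y$, while the face of $Y$ where $p_j=1$ is not a facet. This contradicts Lemma 8(iii). Therefore $y=e_i+e_j$ and $y_1=y+e_i$.

Take a facet of $X$ through $y$ that does not contain $y_1$. It is a wall, so it meets $Y$ by Lemma 8(ii) applied in $Y$. It therefore contains a successor $y_2\ne y_1$. We claim that some wall $G$ through $y$ has equal nonzero coefficients of $p_i$ and $p_j$. The linear parts of the members of $N$ vanishing on the edge $yy_2$ have rank $|J|-1$, and there are two cases.

- If $y_2$ is the origin of $Y$, the edge has direction $e_i-e_j$. Some wall containing it involves $i$ or $j$, and we take this wall as $G$.
- If $y_2=e_l$ in $Y$, the direction is $e_i-e_j+e_l$. The walls containing the edge have rank two on the coordinates $i,j,l$. The token $l$ is not stuck in $Y$, because $y_1$ is also critical. By (ii) in $Y$, at most one of these walls involves $l$. Hence one of them involves $i$ or $j$ but not $l$, and we take it as $G$.

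The only possible neighbors of $y$ with $p_i+p_j\ge3$ are $y+e_i$ and $y+e_j$, and neither lies on $G$. Thus $p_i+p_j\le2$ on $G$, and $G\cap Y\subseteq Y[p_j]$. This contradicts Lemma 8(ii) in $Y$.

(ii) Let $y=e_i$ and $Y=X[2-p_i]$. Since $y$ is a bare vertex, at least one wall through it involves $i$. Suppose that two walls $H$ and $H'$ do. Neither contains the origin of $Y$.

If the origin is the only successor, both walls miss $Y$. Deleting them gives the origin a negative margin, contrary to Assumption 3.1. So some successor is critical. By Lemma 8(ii), $H$ and $H'$ define distinct facets of $Y$, and each of them contains a successor. By Lemma 9, no successor has a stuck token.

Let $e_l\in H$ and $e_k\in H'$ be any such successors. As $H$ involves $i$ and contains the direction $e_i+e_l$, it involves $l$. The same would hold for $H'$ if it contained $e_l$. By (ii) in $Y$, we conclude that $e_l\notin H'$, and likewise $e_k\notin H$.

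Let $W$ be the polyhedron defined in the hyperplane $p_i=2$ by the members of $N$ that vanish at $y$. It is a section of the cone of $X$ with apex $y$. Hence $Y\subseteq W\subseteq\mathbb R_+^{J\setminus\{i\}}$, and the vertices of $W$ are the successors.

Consider the face of $W$ in the plane of $e_l$ and $e_k$. Its vertices are among $0$, $e_l$ and $e_k$. As in Lemma 10, near $e_l$ it is described by $H$ and $p_k\ge0$. So it has an edge that leaves $e_l$ along $H$ with $p_k$ increasing. This edge contains no other vertex, so it is a ray, with direction $\rho e_l+e_k$ and $\rho\ge0$.

Since the wall $H$ is positive at $e_k$, it reads $p_l-\rho p_k\le1$ in this plane. Similarly, $H'$ reads $p_k-\rho'p_l\le1$ with $\rho'\ge0$. The ray satisfies the latter inequality, so $\rho\rho'\ge1$.

Thus, in the coordinates of $Y$, the two walls have the forms $h\le1$ and $h'\le1$. Moreover, $h'$ is negative at every vertex of $W$ on $H$. It is nonpositive on the recession cone of $W$, so it is negative on all of $H\cap Y$. In the same way $h$ is negative on $H'\cap Y$. Hence the walls are opposed in $Y$, contrary to (iii) in $Y$.

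(iii) Let $H$ and $H'$ be opposed, with critical vertices $e_l\in H$ and $e_k\in H'$. By (O2) with $S=\emptyset$, we have $h(e_k)<0$ and $h'(e_l)<0$. In particular $l\ne k$, and neither token is stuck. By (ii) and Lemma 10, $h(e_k)=h'(e_l)=-1$. Also, $w=2e_l+e_k$ is critical in $Y=X[2-p_l]$, with $k$ not stuck.

By (ii) in $Y$, the wall $H$ is the only one through $w$ that involves $k$. Its slack grows in the direction $e_k$. So $z=2e_l+2e_k$ is a successor of $w$. It is the origin of
$$Z=\{x\in X:p_l(x)=p_k(x)=2\},$$
and it has margin at most $1$ in the boxed state $(Z,N\setminus\{p_l,p_k\})$. Note that $h(z)=h'(z)=0$, so (O2) is inherited by $Z$.

Suppose that $H$ meets $Z$. Then $H$ contains a successor of $w$ other than $z$, which is a critical unit vector of $Z$. By Lemma 8(ii), $H'$ also meets $Z$. The same argument, starting from $2e_k+e_l$, shows that $H'$ contains a critical unit vector of $Z$. So the walls are opposed in $Z$, contrary to the induction hypothesis.

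Hence $H$ misses $Z$, and by symmetry so does $H'$. Deleting both gives $z$ a negative margin, contrary to Assumption 3.1. □

## 5 The diameter of half-integral polytopes

We first complete the induction started in Sect. 3.

**Theorem 1** *For every half-integral polytope $P$ and every vertex $u$, all states are sound.*

*Proof* We work under Assumption 3.1. By Lemma 7 it is enough to exclude a state $(X,N)$ with a vertex $y$ of negative margin. Such a vertex is bare, and $\dim X\ge1$.

*Claim (1). Let $g$ be a gauge that is not constant on $X$, with $g(u)\ge1$. Then $g$ takes all three values at the vertices of $X$, $g(u)=2$, $g(y)=0$, and $X[g]$ is a facet.*

If $g$ takes only two values, or if $g(u)=1\ne g(y)$, then Lemma 4 with $t=1$ gives a nonnegative margin.

Suppose that $g(u)=g(y)=1$, and consider the faces $X[g]$ and $X[2-g]$. If one of them is free, apply Lemma 5 to it with $t=0$. Otherwise each of them lies in a facet defined by a member of $N$. If one has codimension at least two, apply Lemma 5 to it with $t=1$ and $q=1$. If both are facets, apply it to either one with $t=1$ and $q=2$. In every case the margin is nonnegative.

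Hence $g(u)=2$. As $y$ is bare, $g(y)\ne2$. Lemma 5, applied to $X[2-g]$ with $t=0$, excludes $g(y)=1$. So $g(y)=0$, and Lemma 4 with $t=2$ shows that $X[g]$ is a facet. *End of Claim (1).*

Choose gauges $p_j$, $j\in J$, with $p_j(u)\ge1$, that form a coordinate system on the affine hull of $X$. By Claim (1), the sets $X[p_j]$ are distinct facets through $y$. For each $j$, replace a member of $N$ defining $X[p_j]$ by $p_j$. We obtain a boxed state, with no larger size or potential, in which $y$ is the origin.

Every neighbor of $y$ in $X$ has margin at most $1$. As in the proof of Lemma 8(iv), it has no coordinate equal to $2$. It is therefore critical, and so it is a unit vector by Lemma 11(i). The edges at $y$ span $\mathbb R^J$, so every $e_j$ is a critical vertex. By Claim (1), no token is stuck.

Let $H_j$ be the unique wall through $e_j$ that involves $j$. It does not contain the origin, so it has the form $h_j\le1$, with $h_j(e_j)=1$. We have
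$$h_i(e_j)<0\ \Longrightarrow\ h_j(e_i)<0. \tag{1}$$
Indeed, if $h_i(e_j)<0$, Lemma 10 shows that $2e_i+e_j$ lies on $H_i$ and is critical in $X[2-p_i]$, with $j$ not stuck. The distinct walls $H_i$ and $H_j$ both involve $j$. By Lemma 11(ii), $H_j$ does not contain this vertex, and so $2h_j(e_i)+1<1$.

Fix $l\in J$. The point $2e_l$ violates $H_l$, so $e_l$ has a neighbor of the form $2e_l+e_k$. Some wall containing the edge between them has opposite nonzero coefficients of $p_l$ and $p_k$. This wall must be $H_l$. Hence $h_l(e_k)<0$, and by (1) also $h_k(e_l)<0$.

We show that $H_l$ and $H_k$ are opposed. Condition (O1) is clear. Suppose that $2\cdot\mathbf 1_S+e_j\in H_l$ and $h_l(\mathbf 1_S)=0$. Then $h_l(e_j)=1$, so $H_j=H_l$. Thus $h_j(e_k)<0$, and (1) gives $h_k(e_j)<0$. The other half of (O2) is symmetric. This contradicts Lemma 11(iii). □

Assumption 3.1 is no longer needed, and we can prove the main result.

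**Theorem 2** *Let $P$ be a $d$-dimensional half-integral polytope described by a tame system with $f$ inequalities. Then the diameter of $P$ is at most $\min\{f-d,\lfloor f/2\rfloor\}$.*

*Proof* Let $u$ and $v$ be vertices. Scale the narrow inequalities so that their slacks are gauges, and let $N=\{s_i:s_i(u)>0\}$. Then $|N|\le f-d$.

The pair $(P,N)$ satisfies (A1), because the inequalities tight at $u$ define free faces. It satisfies (A2), because tameness makes one of $2x_j$ and $2-2x_j$ admissible for every $j$.

Let $X$ be the smallest face containing $u$ and $v$. It is free in $P$, so $\pi(X)=0$. By Lemma 3 and Theorem 1,
$$2\operatorname{dist}(u,v)\le\dim X+|N|\le f .$$
At least $\dim X$ facets of $X$ contain $v$, and none of them contains $u$. Hence $\dim X\le|N|$, and $\operatorname{dist}(u,v)\le|N|\le f-d$. □

Combining this theorem with Lemma 1, we obtain the following.

**Corollary 1** *Let $P$ be a $d$-dimensional half-integral polytope with $f$ facets. Suppose that $P$ is in standard form, or is a packing polytope, or is defined by a totally unimodular system $Ax\le b$ with $2b$ integer. Then $P$ satisfies the Hirsch bound, and its diameter is at most $\lfloor f/2\rfloor$.*

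For $P=\{x\ge0:Ax=b\}$ we have $f-d\le\operatorname{rank}A$, so the diameter is at most the number of equations. In this class the bounds are sharp.

**Corollary 2** *Let $f>d\ge1$. The largest diameter of a $d$-dimensional half-integral polytope in standard form with at most $f$ facets is*
$$\min\{f-d,\ \lfloor f/2\rfloor,\ \lfloor 3d/2\rfloor\}.$$

*Proof* The upper bound follows from Corollary 1 and from the bound $\lfloor3d/2\rfloor$ for all $d$-dimensional half-integral polytopes [5].

Dimensions, numbers of facets and diameters are additive under products. If $f\le2d$, take a product of $f-d$ simplices of total dimension $d$. Otherwise let $k=\min\{\lfloor f/2\rfloor-d,\lfloor d/2\rfloor\}$. Take the product of $d-2k$ segments and $k$ copies of the hexagon $\{x\in[0,1]^2:|x_1-x_2|\le\frac12\}$. It has $2d+2k$ facets and diameter $d+k$. All its slacks take values in $\{0,\frac12,1\}$ at the vertices, so it is half-integral in standard form. □

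We finally drop the assumption of tameness. For vertices $u$ and $v$, let $a(u,v)$ be the number of indices $j$ with $u_j\in\{0,1\}$ and $v_j=\frac12$.

**Theorem 3** *Any two vertices of a half-integral polytope with $f$ facets satisfy*
$$2\operatorname{dist}(u,v)\le f+a(u,v).$$

*Proof* For each $j$ with $u_j\in\{0,1\}$, let $p_j$ be whichever of $2x_j$ and $2-2x_j$ has value $2$ at $u$. Consider all pairs $(X,N)$ such that:

- $v\in X$ and (A1) holds;
- $N$ contains every $p_j$ with $p_j(v)=1$;
- $2\pi(X)+\dim X+|N|\le f+a(u,v)$.

One such pair has $X=P$, with $N$ consisting of these gauges and one function for each facet not containing $u$. Choose a pair with $\dim X$ smallest. Recall that (A1) is inherited by faces when needless members are deleted.

By minimality, $v$ is bare. Moreover, if $p_j(v)=0$, then $X[p_j]$ has codimension at most one. Otherwise we could pass to it and delete two members that vanish on it. The price would grow by at most two, while the dimension and $|N|$ would each drop by at least two.

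We now check (A2). Two distinct vertices of $X$ differ in some coordinate $j$. If $u_j=\frac12$, then $2x_j$ is admissible. Otherwise $p_j(v)\neq2$, since $v$ is bare. If $p_j(v)=1$, then $p_j\in N$. If $p_j(v)=0$, then $X[p_j]$ is a facet through $v$, defined by a single member of $N$. In both cases $p_j$ is admissible. So $(X,N)$ is a state, and Theorem 1 applies. □

**Corollary 3** *Let $P$ be any $d$-dimensional half-integral polytope with $f$ facets.*

(i) *The distance from any vertex to any integer vertex is at most $\min\{f-d,\lfloor f/2\rfloor\}$.*

(ii) *The diameter of $P$ is at most $\frac25(f+d)$ and at most $\frac65(f-d)$. In particular, the Hirsch bound holds if $f\ge7d/3$.*

*Proof* We first show that $\operatorname{dist}(u,v)\le n+\ell(u,v)$, where $\ell(u,v)$ counts the indices with $|u_j-v_j|=1$. Let $u\ne v$. By symmetry, we may assume that the set $E$ of integer coordinates of $v$ is nonempty. Apply (F1) repeatedly to $\sum_{j\in E}2|x_j-v_j|$, which is affine on $P$. In at most $|E|+\ell(u,v)$ steps we get from $u$ to a vertex $u'$ that agrees with $v$ on $E$. The face $\{x\in P:x_E=v_E\}$ is half-integral in the other $n-|E|$ coordinates, and $\ell(u',v)=0$. The inequality follows by induction on $n$.

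By projecting injectively onto $d$ coordinates, we may assume that $n=d$. Then $a(u,v)+a(v,u)+\ell(u,v)\le d$. Add the inequality just proved to the two inequalities that Theorem 3 gives for $(u,v)$ and $(v,u)$. This yields
$$5\operatorname{dist}(u,v)\le2f+2d .$$
If $v$ is integer, then $a(u,v)=0$, and Theorem 3 gives $2\operatorname{dist}(u,v)\le f$.

Finally, apply these two bounds to the smallest face containing $u$ and $v$. Its dimension $d'$ and number of facets $f'$ satisfy $f'\ge2d'$ and $f'-d'\le f-d$. Hence $f'/2\le f-d$ and $\frac25(f'+d')\le\frac65(f-d)$. □

**Remark 2** Condition (A2) is needed only in the proof of Lemma 7. The case that our argument does not cover is a face $X[g]$ of codimension two such that neither facet containing it is the zero set of a gauge. A proof of Lemma 7 in this case would extend Corollary 1 to all half-integral polytopes.
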